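# Normal matrices with prescribed spectrum and limiting entry distribution, and positive doubly equiangular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct large real normal matrices whose eigenvalues are prescribed exactly and whose rescaled entries have a prescribed limiting distribution. For uniformly bounded lists with sum zero and bounded entry distributions with mean zero, the only compatibility conditions are those coming from $\operatorname{tr}BB^T$ and $\operatorname{tr}B^2$. We deduce a criterion for the nonnegative inverse eigenvalue problem. Fix $K,\varepsilon>0$ and let $n$ be large. A self-conjugate list $(1,\lambda_2,\ldots,\lambda_n)$ with $|\lambda_i|\le K/\sqrt n$ is the spectrum of a positive normal doubly stochastic matrix if its power sums satisfy $s_1\ge\varepsilon$ and $s_2-s_1^2/n\ge\varepsilon$. Both inequalities are necessary with $\varepsilon=0$, and neither margin can be removed. Up to these margins, this determines the spectra of large nonnegative doubly equiangular matrices with any fixed acute angle $\theta$. For such lists the second inequality is automatic when $\theta<\pi/3$, and can fail when $\theta>\pi/3$.

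## 1. Introduction

A real $n\times n$ matrix $S$ is *doubly equiangular* with $\alpha=\cos\theta$ if
$$S^TS=SS^T=G_\alpha:=(1-\alpha)I+\alpha J,$$
where $e$ is the vector of ones and $J=ee^T$. Sadeghi and Rivaz [18] introduced this class $\mathrm{DEM}^n_\alpha$ and observed that its nonnegative members are multiples of normal doubly stochastic matrices. They gave two nonnegative families: the principal square root of $G_\alpha$, and a second square root for $\alpha\ge (n-2)/(n-1)$. In both, $n-1$ eigenvalues coincide. We ask which other spectra occur. The following form of their observation turns this into an inverse eigenvalue problem.

**Proposition 1.1.** *Let $0<\alpha<1$ and $\rho=\sqrt{1+(n-1)\alpha}$. A nonnegative matrix $S$ lies in $\mathrm{DEM}^n_\alpha$ if and only if it is normal, $Se=\rho e$, and its other eigenvalues have modulus $\sqrt{1-\alpha}$.*

*Proof.* A matrix $S\in\mathrm{DEM}^n_\alpha$ commutes with $G_\alpha$, hence with $J$, so $e$ is an eigenvector. Both implications now follow from the spectral theorem, since $G_\alpha$ acts as $\rho^2$ on $e$ and as $1-\alpha$ on $e^\perp$. ∎

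Thus a fixed angle corresponds to a doubly stochastic matrix whose non-Perron eigenvalues have order $n^{-1/2}$. Let $s_k$ denote the $k$th power sum of a list. The spectrum of a nonnegative matrix $A$ satisfies
$$s_1\ge0,\qquad s_2-s_1^2/n\ge 0, \tag{1.1}$$
because $\operatorname{tr}A^2\ge\sum a_{ii}^2$. The second inequality is due to Loewy and London [12] and Johnson [6].

Our aim is to show that no other obstruction survives at this scale. If the Perron root is $1$, the other eigenvalues are $O(n^{-1/2})$, and (1.1) holds with a fixed positive margin, then for large $n$ a self-conjugate list has a normal doubly stochastic realization (Theorem 4.1). This follows from a more general fact (Theorem 3.2). Under boundedness assumptions, the spectrum of a large normal matrix and the distribution of its entries can be chosen independently, apart from their first two moments.

The nonnegative inverse eigenvalue problem is surveyed in [7]. Laffey and Šmigoc [10] proved that (1.1) is sufficient when all non-Perron eigenvalues have nonpositive real part, using shifted companion matrices. The theorem of Boyle and Handelman [2] and its constructive version [9] require appending zeros. These results do not produce normal matrices. Sufficient conditions for symmetric or normal realizations appear in [16, 17, 20], and circulant realizations are treated in [8]. We know of no earlier criterion that is sharp for general lists at the scale $n^{-1/2}$.

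Our construction adapts several known ideas. K.-U. Schmidt [19] combined lifted Gauss sums with Spencer's theorem to construct Boolean functions with nearly flat Fourier transform. Multiplicative relations among Gauss sums were studied by Yamamoto [23]. Lemma 2.3 uses Wilson's cyclotomic method [22] and the Maiorana–McFarland construction [14]. Jaming and Matolcsi [5] obtained flat orthogonal matrices by lowering the order of a structured matrix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes absolute constants. Finite sets carry the uniform probability. The distance $d_W$ between two distributions is the least value of $\mathbb E|Z-Z'|$ over their couplings.

In Section 2 we produce two functions with nearly prescribed distributions and equal Fourier moduli. In Section 3 we turn one of them into the eigenvalues of a matrix and the other into its entries. Section 4 treats doubly stochastic and doubly equiangular matrices. We first prove two auxiliary lemmas. The first uses the rounding method of [13].

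**Lemma 1.2.** *Let a set of at most $N$ indices be partitioned into classes. For each index $i$, let $z_i\in\mathbb C$ with $|z_i|\le1$, and let $v_i\in\mathbb C^N$ with $\|v_i\|_\infty\le1$. Let $y_i$ be the mean of the numbers in the class of $i$. If $\sum|z_i-y_i|^2\le\delta N$, then the $z_i$ can be permuted within the classes so that*
$$\Big\|\sum_i(z_i-y_i)v_i\Big\|_\infty\le C\delta^{1/4}\sqrt N .$$

*Proof.* By Spencer's theorem [21], any $m\le N$ vectors in $[-1,1]^N$ have a signed sum of sup norm at most $C\sqrt{m\log(2N/m)}$. This is $O((mN)^{1/4})$. Separating real and imaginary parts gives the same bound for complex vectors.

Suppose that some indices are divided into cells $V$, with integers $0\le k_V\le|V|$ and vectors $\|u_i\|_\infty\le\gamma$. Put $p_i=k_V/|V|$ for $i\in V$, and $P=\sum k_V$. We claim that some $0/1$ vector $\eta$ with $k_V$ ones in each $V$ satisfies
$$\Big\|\sum(\eta_i-p_i)u_i\Big\|_\infty\le C\gamma(PN)^{1/4}. \tag{1.2}$$
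With arbitrarily small error, replace the $p_i$ by dyadic rationals in $[0,1]$ having the same cell sums. Suppose that all $p_i$ lie in $2^{-j}\mathbb Z$, where $j\ge1$. At most $2^jP$ of the integers $2^jp_i$ are odd, and each cell contains an even number of these. Pair them within cells and transfer $2^{-j}$ within each pair, choosing the directions by Spencer's theorem. Now all $p_i$ lie in $2^{1-j}\mathbb Z$, and the error is at most $C\gamma2^{-j}(2^jPN)^{1/4}$. Summing over $j$ proves (1.2).

We now distribute the numbers in stages. Initially the cells are the classes, and their numbers lie in the square $[-1,1]^2$. At stage $j$, each cell $V$ carries $|V|$ numbers in a rectangle of diameter at most $4\cdot2^{-j/2}$. Bisect the longer side. Let the less populated half contain $k_V$ numbers. Let $c_V$ be their mean minus the mean of the others, with $c_V=0$ if $k_V=0$.

We split $V$ by choosing which $k_V$ indices receive these numbers. The mean attached to index $i$ then changes by $(\eta_i-p_i)c_V$. The decomposition of variance gives $\sum k_V|c_V|^2\le2\delta N$. For each power of two $\gamma\le8\cdot2^{-j/2}$, apply (1.2) with $u_i=c_Vv_i$ to the cells with $\gamma/2<|c_V|\le\gamma$. Here $P\le8\delta N/\gamma^2$, so the error is at most $C\gamma^{1/2}\delta^{1/4}\sqrt N$.

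These errors are summable over $\gamma$ and $j$. After finitely many stages the numbers in each cell are equal, and this defines the permutation. ∎

**Lemma 1.3.** *Let $N\to\infty$, $k\asymp N/\log^2N$ and $n=N-r$, where $k/5\le r\le k/3$. Let $B$ be real normal of order $N$, with $\|B\|\le1$ and entries $O(N^{-1/2})$. Suppose that $\ker B$ contains a $k$-dimensional subspace $\mathcal N\ni e$ whose orthogonal projector $\Pi$ has constant diagonal. Let $D$ be real normal of order $k-r-1$, with $\|D\|\le1$ and $\operatorname{tr}D=O(1)$.*

*Then there is a real normal $B'$ of order $n$ with $B'e=0$ and*
$$\max_{i,j\le n}|b'_{ij}-b_{ij}|=o(N^{-1/2}),$$
*whose eigenvalues are $0$, those of $D$, and those of $B|_{\mathcal N^\perp}$.*

*Proof.* Let $O$ be Haar distributed on $SO(m)$, with $m\asymp k$. Then $\mathbb EO=0$ and $\mathbb E\,OMO^T=(\operatorname{tr}M/m)I$. A function of $O$ that is $L$-Lipschitz in the Frobenius norm differs from its mean by $O(L\sqrt{\log N/k})$, except with probability at most $N^{-3}$ [15, Chapter 5].

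Since $k-r-1\ge r$, there are $r$ orthonormal vectors in $\mathcal N\cap e^\perp$ that vanish on the last $r$ coordinates. Let their first $n$ coordinates form the $n\times r$ matrix $Y$. Its rows have norm at most $\sqrt{k/N}$. For $O\in SO(r)$ put
$$T=[\,I-YY^T,\ YO\,].$$
This matrix annihilates the chosen vectors and maps their orthogonal complement isometrically onto $\mathbb R^n$. Both $B$ and $B^T$ annihilate those vectors. Hence $B_1=TBT^T$ is normal, and in block notation
$$B_1=B_{11}+YOB_{21}+B_{12}O^TY^T+YOB_{22}O^TY^T .$$
Each entry of the last three terms is $O(k/N)$-Lipschitz in $O$ and has mean $O(kN^{-3/2})$. Each entry of $YOe$ is $O(k/\sqrt N)$-Lipschitz and has mean zero. We may therefore fix $O$ so that $B_1-B_{11}$ has entries $o(N^{-1/2})$ and $YOe$ has entries $o(1)$.

The space $T\mathcal N\subseteq\ker B_1$ has dimension $k-r$ and contains the unit vector $w=(e+YOe)/\sqrt N$. Let the columns of $W$ be an orthonormal basis of $T\mathcal N\cap w^\perp$. The $i$th row of $W$ has norm at most $\|\Pi T^Te_i\|\le3\sqrt{k/N}$. By the same concentration bound, for some $O'\in SO(k-r-1)$ the matrix
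$$B_2=B_1+WO'DO'^TW^T$$
differs from $B_1$ by $o(N^{-1/2})$ in every entry. It is normal, has the required spectrum, and satisfies $B_2w=0$.

Finally we use a Householder reflection, as in [18]. Let $u=w+e/\sqrt n$ and $H=I-2uu^T/\|u\|^2$, so that $Hw=-e/\sqrt n$. The entries of $u$ are $O(n^{-1/2})$. Since $\|u-2w\|=o(1)$, both $\|B_2u\|$ and $\|B_2^Tu\|$ are $o(1)$. Thus $B'=HB_2H$ has all the required properties. ∎

## 2. A method for producing two functions with equal Fourier moduli

In this section $\mu$ and $\nu$ are probability measures on the closed unit disc. Both have mean zero and are invariant under conjugation, and
$$\int(\Re z)^2d\mu=\int(\Re z)^2d\nu,\qquad \int(\Im z)^2d\mu=\int(\Im z)^2d\nu. \tag{2.1}$$

**Definition 2.1.** Let $f$ and $g$ be complex functions on finite sets.

- The function $f$ is an *average of $\mu$* if there are probability measures $\mu_t$ with mean $f(t)$ such that $\mathbb E_t\mu_t=\mu$. Its *loss* is $\int|z|^2d\mu-\mathbb E|f|^2$, which is the mean variance of the $\mu_t$.
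- The function $g$ is an *$\varepsilon$-model of $\nu$* if its distribution is within $\varepsilon$ of $\nu$ in $d_W$, and all its values are within $\varepsilon$ of the convex hull of $\operatorname{supp}\nu$.
- The pair $(f,g)$ is *$\varepsilon$-good* if $f$ is an average of $\mu$ with loss at most $\varepsilon$ and $g$ is an $\varepsilon$-model of $\nu$. ◊

In each statement below $\varepsilon$ is arbitrary, so it suffices to produce a $C\varepsilon$-good pair for small $\varepsilon$. The Walsh coefficients of a function on $\mathbb F_2^d$ are $\hat f(h)=\mathbb E_tf(t)(-1)^{h\cdot t}$.

**Lemma 2.2.** *For every $\varepsilon>0$ there are functions $f^1,\ldots,f^R,g^1,\ldots,g^R$ of mean zero on some $\mathbb F_2^d$ with the following properties. The functions $(i,t)\mapsto f^i(t)$ and $(i,t)\mapsto g^i(t)$ form an $\varepsilon$-good pair. The nonzero Walsh coefficients of all the $f^i$, taken together, are up to signs a rearrangement of those of all the $g^i$.*

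*Proof.* **Step 1: discretization.** Let $H=\mathbb F_2^b$ and fix $0\ne\tau\in H$. Fold $\mu$ onto the upper half disc and cut it into $2^{b-1}$ pieces of equal mass, most of them of small diameter. Atoms may be split. The means of the pieces and their conjugates define an average $f_0$ of $\mu$ on $H$ with $f_0(t+\tau)=\overline{f_0(t)}$. Its loss tends to zero as $b\to\infty$.

Construct $g_0$ from $\nu$ in the same way. An average with loss $\delta$ is a $\sqrt\delta$-model. By (2.1), we can multiply $\Re g_0$ and $\Im g_0$ by factors tending to $1$ so that their variances equal those of $\Re f_0$ and $\Im f_0$. Fix $b\geq2$ for which $(f_0,g_0)$ is $\varepsilon$-good.

**Step 2: nearly Gaussian coefficients.** Fix an irrational $\omega\in(1-\varepsilon,1)$, and let $L=2^a$ tend to infinity. For each $y\in\mathbb F_2^a$ choose, independently and uniformly, a number $\omega_y\in\{1,\omega\}$ and a permutation $\phi_y$ of $H$ that commutes with translation by $\tau$. Put
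$$f(t,y)=\omega_yf_0(\phi_y(t)),\qquad g(t,y)=\omega_yg_0(\phi_y(t)).$$
List the equally likely outcomes as $f^i,g^i$ for $1\le i\le R_0$. Each $g^i$ is a $C\varepsilon$-model. Each $f^i$ is an average of $\mu$ with loss at most $C\varepsilon$, by means of the measures $\omega_y\mu_{\phi_y(t)}+(1-\omega_y)\mu$. The coefficients are
$$\hat f(h,h')=\frac1L\sum_y(-1)^{h'\cdot y}\,\omega_y\,\widehat{f_0\circ\phi_y}(h). \tag{2.2}$$
They vanish for $h=0$. They are real when $h\cdot\tau=0$ and purely imaginary otherwise.

Let $h\neq0$. Composing $\phi_y$ with a translation shows that the summands in (2.2) are symmetric, and hence identically distributed. Composing with a linear automorphism that fixes $\tau$ shows that their distribution depends only on $h\cdot\tau$. By Parseval's identity their variance is
$$\frac{\mathbb E(\Re f_0)^2}{2^{b-1}-1}\qquad\text{or}\qquad\frac{\mathbb E(\Im f_0)^2}{2^{b-1}},$$
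and the same variance occurs for $g$. Unless the summands vanish, their support contains $\pm c$ and $\pm\omega c$ for some $c\ne0$. So their distribution is non-lattice.

We use Esseen's mean central limit theorem [3]; see also [4]. For independent copies of a bounded, symmetric, non-lattice real variable, it states that the standardized sum of $L$ terms is at $d_W$-distance $o(L^{-1/2})$ from the standard normal distribution. Consequently, uniformly in the frequency $\beta=(h,h')$,
$$d_W\big(\hat f(\beta),\hat g(\beta)\big)=o(1/L). \tag{2.3}$$

Replace by zero every $f^i$ that has a coefficient of modulus greater than $\varepsilon$. The zero function is an average of $\mu$. By Hoeffding's inequality the proportion replaced is at most $2^{b+1}L\exp(-\varepsilon^2L/2)$. Thus (2.3) remains true, and the overall loss increases by $o(1)$.

**Step 3: matching.** For each $\beta$, sorting the values gives a permutation $\pi_\beta$ of the outcomes such that
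$$\mathbb E_i\big|\hat g^i(\beta)-\hat f^{\pi_\beta(i)}(\beta)\big|=o(1/L).$$
Let $\tilde g^i$ be the function with coefficients $\hat f^{\pi_\beta(i)}(\beta)$. There are $2^bL$ frequencies, so $\mathbb E_i\|\tilde g^i-g^i\|_\infty=o(1)$.

Call $i$ *bad* if $\|\tilde g^i-g^i\|_\infty>\varepsilon$. The proportion of bad indices is $o(1)$. By (2.2) we have $\mathbb E_i|\hat f^i(\beta)|^4\le3/L^2$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i\text{ bad}}\sum_\beta\big|\hat f^{\pi_\beta(i)}(\beta)\big|^2=o(R_0). \tag{2.4}$$

**Step 4: the remaining coefficients.** Replace the bad $\tilde g^i$ by zero. Their nonzero coefficients must now be placed elsewhere. Repeat both families $T$ times, where $T$ is a sufficiently large power of $4$.

For each removed coefficient $c\ne0$, choose $j\ge0$ with $\varepsilon/2<2^j|c|\le\varepsilon$, and divide its $T$ copies into groups of $4^j$. To each group associate the following function of new binary variables:
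$$2^jc\,(-1)^{x_0+x_1x_1'+\cdots+x_jx_j'}.$$
It has constant modulus $2^j|c|$ and exactly $4^j$ nonzero coefficients. They all equal $\pm c$, and their characters all involve $x_0$.

Each of these functions has mean square greater than $\varepsilon^2/4$. By (2.4) there are $o(TR_0)$ of them, so we can add each to a different member of the repeated family $(\tilde g^i)$. No value changes by more than $\varepsilon$, and the two collections of nonzero coefficients now agree up to signs. Regard all the functions as defined on one common space $\mathbb F_2^d$. For large $L$ the pair is $C\varepsilon$-good. ∎

Next we move the equal coefficients to equal frequencies.

**Lemma 2.3.** *For every $\varepsilon>0$ there is an $\varepsilon$-good pair $(f,g)$ on some $\mathbb F_2^D$ such that $\hat f(0)=0$ and $\hat g(\beta)=\pm\hat f(\beta)$ for every $\beta$.*

*Proof.* Take the families of Lemma 2.2. Label the nonzero coefficients of each family by $1,\ldots,m_0$, so that coefficients with the same label agree up to sign. Choose $j$ large and put $m=2^jR+1\ge m_0$. Let $\mathbb K$ be a large field of order $2^a\equiv1\pmod m$. Let $\Gamma$ be the subgroup of index $m$ in $\mathbb K^\times$, with cosets $\Gamma_1,\ldots,\Gamma_m$.

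We claim that for any prescribed cosets $\Gamma_{c(h)}$, $0\ne h\in\mathbb F_2^d$, there is an $\mathbb F_2$-linear map $\pi:\mathbb F_2^d\to\mathbb K$ with $\pi(h)\in\Gamma_{c(h)}$ for all $h\ne0$. Write $\pi(h)=h\cdot x$ with $x\in\mathbb K^d$, and count the suitable $x$ by expanding the coset indicators in multiplicative characters $\chi_h$. The term in which all characters are trivial is $(m^{1-2^d}+o(1))|\mathbb K|^d$.

In any other term, choose a variable $x_l$ occurring in a form $h\cdot x$ with $\chi_h$ nontrivial. The other variables are linearly independent over $\mathbb F_2$, except for a proportion $O(|\mathbb K|^{-1})$ of their values. When they are independent, the forms containing $x_l$ are $x_l+a_h$ with distinct $a_h$. Weil's bound [11] states that
$$\Big|\sum_{x\in\mathbb K}\prod_{h=1}^t\chi_h(x+a_h)\Big|\le t\sqrt{|\mathbb K|}$$
for distinct $a_h$ and characters that are not all trivial. Hence every other term is $O(|\mathbb K|^{d-1/2})$, and the claim follows.

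For each $i$, choose such a map $\pi_i$, taking $c(h)$ to be the label of $\hat f^i(h)$ when this coefficient is nonzero, and arbitrary otherwise. Each $\pi_i$ is injective. Identify $\{1,\ldots,R\}\times\Gamma$ with a subset of $Z=\mathbb F_2^{a-j}$. Its density is $(1-1/m)(1-2^{-a})$, which we may assume exceeds $1-\varepsilon$. On $Z\times\mathbb K$ define
$$f(u,v)=\sum_h\hat f^i(h)(-1)^{\operatorname{Tr}(\gamma\pi_i(h)v)}\qquad\text{if }u=(i,\gamma),$$
and put $f(u,v)=0$ for the other $u$. For $u=(i,\gamma)$, the function $f(u,\cdot)$ has the same distribution as $f^i$. Define $g$ in the same way from the $g^i$. Then $(f,g)$ is $C\varepsilon$-good.

Let $\beta\in\Gamma_c$ with $c\le m_0$. Exactly one triple $(i,\gamma,h)$ has $\hat f^i(h)\ne0$ and $\gamma\pi_i(h)=\beta$. So for every character of $Z$, the coefficient of $f$ at that character and $\beta$ is $\pm|Z|^{-1}$ times the coefficient labelled $c$. All other coefficients vanish. The same description holds for $g$. ∎

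**Proposition 2.4.** *For every $\varepsilon>0$ there are trigonometric polynomials*
$$\Phi(w)=\sum_{0<|m|\le M}a_mw^m,\qquad \Psi(w)=\sum_{0<|m|\le M}\sigma_ma_mw^m,\qquad \sigma_m=\sigma_{-m}=\pm1,$$
*such that $\Phi(-w)=\overline{\Phi(w)}$ and $\Psi(-w)=\overline{\Psi(w)}$ for $|w|=1$. For every integer $\ell>M$, their restrictions to the $2\ell$th roots of unity form an $\varepsilon$-good pair.*

*Proof.* Regard the functions of Lemma 2.3 as multilinear polynomials in signs $x_1,\ldots,x_D$. Introduce another sign $x_0$, and replace $f,g$ by $\Re f+ix_0\Im f$ and $\Re g+ix_0\Im g$. Their coefficients still agree up to signs. The pair is still $\varepsilon$-good, because $\mu$ and $\nu$ are invariant under conjugation.

Let $P$ be a Fejér mean of $\operatorname{sign}(\Re w)$. It is real, satisfies $|P|\le1$, and has only odd exponents. Choose it so that its mean square on the circle is at least $1-\varepsilon^2/(D+1)$. Take an even integer $b>2\deg P$, put $M=b^{D+1}$, and define
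$$\Phi(w)=f\big(P(w),P(w^b),\ldots,P(w^{b^D})\big).$$
Define $\Psi$ likewise from $g$. Replacing $w$ by $-w$ changes only the sign of the first argument, which gives the conjugation identities.

Expansions in base $b$ with digits of modulus less than $b/2$ are unique. Hence the products $\prod_{j\in I}P(w^{b^j})$, for distinct nonempty sets $I$, have disjoint sets of exponents. These sets are symmetric about zero and lie in $0<|m|\le M$. This gives the stated form of $\Phi$ and $\Psi$.

Now let $w$ be a uniform $2\ell$th root of unity. Given $w$, choose independent signs $x_j$ with means $P(w^{b^j})$. Every nonconstant monomial in $x$ has expectation zero, so $x$ is uniform on the cube. Moreover
$$\Phi(w)=\mathbb E[f(x)\mid w],\qquad \Psi(w)=\mathbb E[g(x)\mid w].$$
Thus $\Phi$ is an average of $\mu$, and the values of $\Psi$ are convex combinations of those of $g$. Two conditionally independent copies of $x$ differ with probability at most
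$$\tfrac12\sum_j\mathbb E\big(1-P(w^{b^j})^2\big)\le\varepsilon^2/2 .$$
Therefore $\mathbb E|f(x)-\Phi(w)|^2$ and $\mathbb E|g(x)-\Psi(w)|^2$ are at most $C\varepsilon^2$, and the pair is $C\varepsilon$-good. ∎

## 3. Normal matrices with prescribed spectrum and entries

The Fourier transform sends a multiplicative character to its conjugate times a Gauss sum. We show that the phases of these sums can be approximately prescribed.

**Lemma 3.1.** *Fix $M\ge1$, a prime $\ell>3M^2$, complex numbers $t_1,\ldots,t_M$ of modulus one, and $\eta>0$. For all large $n$ there is a product $\mathcal R$ of three finite fields of odd order, with $N$ elements and $k$ non-units, and a character $X$ of $\mathcal R^\times$ of order $2\ell$, such that:*

1. *$X(-1)=-1$, $k\asymp n/\log^2n$ and $k/5\le N-n\le k/3$.*
2. *If $\psi$ is the product of the canonical additive characters and $2\ell\nmid m$, then*
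$$\sum_{\xi\in\mathcal R^\times}X(\xi)^m\psi(\xi x)=\begin{cases}\gamma_m\sqrt N\,X(x)^{-m},&x\in\mathcal R^\times,\\0,&x\notin\mathcal R^\times,\end{cases} \tag{3.1}$$
*where $|\gamma_m|=1$ and $\gamma_{-m}=(-1)^m\overline{\gamma_m}$.*
3. *$|\gamma_m-t_m|\le\eta$ for $1\le m\le M$.*

*Proof.* We use standard facts about Gauss sums $\mathfrak g(\chi)$ from [1]. Fix a prime $p$ with $p\equiv1\pmod\ell$ and $p\equiv3\pmod4$, and a character $\chi$ of $\mathbb F_p^\times$ of order $2\ell$. Then $\chi(-1)=-1$. Put $\tau_m=\mathfrak g(\chi^m)/\sqrt p$.

We first show that $\prod_{m\le M}\tau_m^{2c_m}=1$, with integers $c_m$, forces all $c_m=0$. By Galois conjugation, such a relation also holds with $\chi^a$ in place of $\chi$ whenever $\gcd(a,2\ell)=1$. By Stickelberger's theorem, a suitable valuation with $v(p)=1$ satisfies $v(\mathfrak g(\chi^j))=\{j/2\ell\}$ for $2\ell\nmid j$. Here braces denote the fractional part. Hence
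$$h(t)=\sum_{m\le M}c_m\big(\{mt\}-\tfrac12\big)$$
vanishes at all the points $a/2\ell$ with $\gcd(a,2\ell)=1$.

Suppose that $m_0$ is the largest index with $c_{m_0}\ne0$. On $(0,1/m_0)$ the function $h$ is affine and vanishes at $1/2\ell$ and $3/2\ell$, so it is zero there. This is impossible if $m_0=1$. If $m_0\ge2$, it follows that $h=-c_{m_0}$ on $(1/m_0,1/(m_0-1))$. This interval is longer than $1/\ell$ and does not contain $1/2$. So it contains one of the zeros above, a contradiction.

By Kronecker's theorem, the powers of $(\tau_1^2,\ldots,\tau_M^2)$ are dense in the torus. By compactness, the odd positive integers $j$ with $\max_m|\tau_m^j-t_m|\le\eta$ have bounded gaps. Choose one with $q=p^j\asymp\log^2n$. The prime number theorem for progressions, with its classical error term, gives a prime $Q\equiv1\pmod{4\ell}$ with
$$N:=qQ^2=n+\frac n{4q}+O\Big(\frac n{\log^3n}\Big).$$
Let $\chi'$ be a character of $\mathbb F_Q^\times$ of order $2\ell$, so that $\chi'(-1)=1$. Set
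$$\mathcal R=\mathbb F_q\times\mathbb F_Q\times\mathbb F_Q,\qquad X(\xi_0,\xi_1,\xi_2)=\chi(\operatorname{Norm}\xi_0)\,\chi'(\xi_1/\xi_2).$$
Then $k=(1+o(1))n/q$, and the first assertion follows. Formula (3.1) is the product of the Gauss sum formulas for the three fields. Since $j$ is odd, the Hasse–Davenport lifting relation shows that the first Gauss sum is $\mathfrak g(\chi^m)^j$. The other two have product $Q$. Hence $\gamma_m=\tau_m^j$. ∎

**Theorem 3.2.** *For $n$ in an infinite set, let $\Lambda_n$ be a self-conjugate list of $n-1$ complex numbers with sum zero. Suppose that the lists are uniformly bounded and that their empirical distributions converge weakly to $\mu$. Let $(U,V)$ be a bounded real random pair, distributed as $(V,U)$, with*
$$\mathbb EU=0,\qquad \mathbb EU^2=\int|z|^2d\mu,\qquad \mathbb EUV=\int z^2d\mu. \tag{3.2}$$
*Then there are real normal $n\times n$ matrices $B_n=(b_{ij})$ with $B_ne=0$ and spectrum exactly $(0,\Lambda_n)$, such that as $n\to\infty$:*

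1. *$\max_i\sqrt n\,|b_{ii}|\to0$;*
2. *the empirical distribution of the pairs $\sqrt n\,(b_{ij},b_{ji})$ converges to that of $(U,V)$;*
3. *the largest distance from these pairs to the convex hull of the support of $(U,V)$ tends to zero.*

The conditions (3.2) are also necessary, as one sees from $e^TB_ne$, $\operatorname{tr}B_nB_n^T$ and $\operatorname{tr}B_n^2$.

*Proof.* Let $\nu$ be the distribution of $\frac12(U+V)+\frac i2(U-V)$. After a common rescaling, the lists and $\nu$ lie in the unit disc. By (3.2), the measures $\mu$ and $\nu$ satisfy the assumptions of Section 2.

Fix $\varepsilon\in(0,1)$, and take $\Phi,\Psi,M$ from Proposition 2.4. Fix a prime $\ell>3M^2$. Put $t_m=\sigma_m$ for even $m$ and $t_m=-i\sigma_m$ for odd $m$. The even and odd parts of $\Psi$ are $\Re\Psi$ and $i\Im\Psi$, so
$$\sum_m t_ma_mw^m=\Re\Psi(w)+\Im\Psi(w). \tag{3.3}$$
Apply Lemma 3.1 with $\eta\sum|a_m|\le\varepsilon$. Since $t_{-m}=(-1)^m\overline{t_m}$, we have $|\gamma_m-t_m|\le\eta$ for all $0<|m|\le M$.

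**Dividing the list.** Pair each nonreal number in $\Lambda_n$ with its conjugate. Pair the real numbers consecutively in increasing order, leaving at most one unpaired. The sums of the pairs lie in $[-2,2]$, and their total lies in $[-1,1]$. We can therefore order the pairs so that all partial sums lie in $[-2,2]$.

Call the first $(N-k)/2$ pairs the *main part*. The remaining $k-(N-n)-1$ numbers are the spectrum of a real normal matrix $D$ with $|\operatorname{tr}D|\le2$. For the moment, replace each real pair $c\pm d$ of the main part by $c,c$. The numbers $d\ge0$ have sum at most $1$. The empirical distribution of the main part still tends to $\mu$.

**Assigning eigenvalues to characters.** The sets $\mathcal C_w=X^{-1}(w)$, $w^{2\ell}=1$, have equal size, and $\mathcal C_{-w}=-\mathcal C_w$. Let $\mu_w$ be measures exhibiting $\Phi$ as an average of $\mu$. After symmetrizing, we may assume that $\mu_{-w}$ is the conjugate of $\mu_w$.

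We can list the main part as $z(\xi)$, $\xi\in\mathcal R^\times$, so that $z(-\xi)=\overline{z(\xi)}$ and the empirical distribution on each $\mathcal C_w$ tends to $\mu_w$. To see this, first choose auxiliary points of the disc with these two properties. Their pairs and the pairs of the main part have the same limiting distribution on the upper half disc. Hence they can be matched with average distance $o(1)$.

Let $y_w$ be the mean of $z$ on $\mathcal C_w$. Then $y_w\to\Phi(w)$, and
$$\sum_\xi|z(\xi)-y_{X(\xi)}|^2\le(\varepsilon+o(1))N .$$
Apply Lemma 1.2 to one class from each pair $\mathcal C_w,\mathcal C_{-w}$, with the vectors $(\psi(\xi x))_{x\in\mathcal R}$. Use the conjugate arrangement on the opposite classes. For large $n$ we obtain
$$\max_x\Big|\sum_\xi\big(z(\xi)-y_{X(\xi)}\big)\psi(\xi x)\Big|\le C\varepsilon^{1/4}\sqrt N. \tag{3.4}$$

**Computing the entries.** Define
$$b(x)=\frac1N\sum_{\xi\in\mathcal R^\times}z(\xi)\psi(\xi x),\qquad B=\big(b(x-x')\big)_{x,x'\in\mathcal R}.$$
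This matrix is real and normal. The vector $(\psi(\xi x))_x$ has eigenvalue $z(\xi)$ if $\xi$ is a unit, and eigenvalue $0$ otherwise.

Expand $y_w=\sum_{-\ell<m\le\ell}a'_mw^m$. Then $a'_m\to a_m$, where $a_m=0$ for $|m|>M$. Also $(N-k)|a'_0|\le2$, by the choice of the main part. Combining (3.1), (3.3) and (3.4), we get for large $n$ and every unit $x$
$$\sqrt N\,\big(b(x),b(-x)\big)=\big(\Re\Psi(w)+\Im\Psi(w),\ \Re\Psi(w)-\Im\Psi(w)\big)+O(\varepsilon^{1/4}),$$
where $w=X(x)^{-1}$. For a non-unit $x$, including $x=0$, the left side is $O(\varepsilon^{1/4})$. The implied constants are absolute.

The non-units have density $o(1)$, the origin lies in the convex hull of $\operatorname{supp}\nu$, and $\Psi$ is an $\varepsilon$-model of $\nu$. So $B$ satisfies the three conclusions with errors $O(\varepsilon^{1/4})$, the second being measured in $d_W$.

**Restoring the list.** For each real pair $c\pm d$ placed at $\pm\xi$, add to $B$ the matrix with entries $\frac{2d}N\Re\psi(\xi(x+x'))$. It acts as $d$ and $-d$ on the real and imaginary parts of $(\psi(\xi x))_x$, and as zero on their orthogonal complement. These additions preserve normality and restore the real pairs. Together they change each entry by at most $2/N$.

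The real and imaginary parts of the characters indexed by non-units span a $k$-dimensional subspace of $\ker B$. It contains $e$, and its projector has constant diagonal. Lemma 1.3 now gives a real normal matrix of order $n$ that annihilates $e$ and has spectrum $(0,\Lambda_n)$. Since $n/N\to1$, the three errors remain $O(\varepsilon^{1/4})$ for large $n$. Letting $\varepsilon$ tend to zero slowly enough completes the proof. ∎

Equiangular lines are described by *Seidel matrices*, which are symmetric with zero diagonal and all other entries $\pm1$.

**Corollary 3.3.** *Every compactly supported probability measure on $\mathbb R$ with mean $0$ and variance $1$ is the limiting eigenvalue distribution of $n^{-1/2}\mathcal S_n$ for some Seidel matrices $\mathcal S_n$ of order $n$.*

*Proof.* Apply Theorem 3.2 to centred lists of quantiles, with $U=V$ a uniform sign. Then $B_n$ is symmetric. Obtain $\mathcal S_n$ by rounding the off-diagonal entries of $\sqrt nB_n$ to $\pm1$ and setting the diagonal to zero. The Frobenius norm of $B_n-n^{-1/2}\mathcal S_n$ is $o(\sqrt n)$, and the Hoffman–Wielandt inequality gives the result. ∎

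## 4. Doubly stochastic and doubly equiangular matrices

**Theorem 4.1.** *For all $K,\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $(1,\lambda_2,\ldots,\lambda_n)$ be a self-conjugate list with $|\lambda_i|\le K/\sqrt n$ for $i\ge2$. If*
$$s_1\ge\varepsilon,\qquad s_2-s_1^2/n\ge\varepsilon, \tag{4.1}$$
*then the list is the spectrum of a normal doubly stochastic matrix with positive entries. For real lists the first inequality alone suffices, and the matrix is symmetric.*

*Proof.* We may assume $\varepsilon<1/2$. Suppose that there are counterexamples with $n\to\infty$. Put
$$a=\frac{s_1-1}{n-1}=O(n^{-1/2}),\qquad z_i=\sqrt n\,(\lambda_i-a)\quad(i\ge2).$$
The $z_i$ are bounded and have sum zero. Along a subsequence their empirical distributions converge to some $\mu$. Let $v=\int|z|^2d\mu$ and $c=\int z^2d\mu$, so that $-v\le c\le v$. A direct computation gives
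$$s_2-\frac{s_1^2}n=\frac{n-1}n(1-a)^2+\frac1n\sum_{i\ge2}z_i^2\longrightarrow1+c .$$
Hence $c\ge-(1-\varepsilon)$. For real lists this holds without the second inequality in (4.1), because $c\ge0$.

Let $\kappa=\sqrt{\min(v,1-\varepsilon)}$. If $v=0$, take $U=V=0$. Otherwise put $p=\kappa^2/(v+\kappa^2)\le\frac12$, and choose events $E,E'$ with
$$\mathbb P(E)=\mathbb P(E')=p,\qquad \mathbb P(E\cap E')=p\,\frac{c+\kappa^2}{v+\kappa^2}\in[0,p].$$
Set $U=\kappa(\mathbf 1_E/p-1)$ and $V=\kappa(\mathbf 1_{E'}/p-1)$. In both cases $(U,V)$ is distributed as $(V,U)$, satisfies (3.2), and has $U,V\ge-\kappa$.

Take $B_n$ from Theorem 3.2 and put
$$A=aI+\frac{1-a}nJ+\frac1{\sqrt n}B_n .$$
This matrix is normal, has all row and column sums equal to $1$, and has the prescribed spectrum. Uniformly in $i\ne j$,
$$na_{ii}=s_1+o(1),\qquad na_{ij}\ge1-\kappa-o(1).$$
Since $s_1\ge\varepsilon$ and $\kappa<1$, the matrix $A$ is positive for large $n$. This is a contradiction. Finally, a real normal matrix with real spectrum is symmetric. ∎

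The next two examples show that neither margin in (4.1) can be removed, even if zero entries are allowed.

**Example 4.2.** Let $n\ge3$ be odd and $c=-1/(n-2)$. The list $(1,0,c,\ldots,c)$ has $s_1=0$ and $s_2>1$. A normal doubly stochastic realization would have the form $cI+(1-c)J/n-cuu^T$, with a unit vector $u\perp e$. Its diagonal would vanish, so all $|u_i|$ would be equal. For odd $n$ this contradicts $u\perp e$. ◊

**Example 4.3.** Let $n\ge3$ be odd, and take the list consisting of $1$ and $(n-1)/2$ pairs $\pm i/\sqrt n$. Here $s_1=1$ and $s_2=s_1^2/n$. A normal doubly stochastic realization has the form $A=(J+T)/n$, where $T^T=-T$, $Te=0$ and $TT^T=nI-J$. The equality $s_2=s_1^2/n$ forces $a_{ij}a_{ji}=0$ for $i\ne j$, so the off-diagonal entries of $T$ are $\pm1$. These conditions say exactly that
$$I+\begin{bmatrix}0&e^T\\-e&T\end{bmatrix}$$
is a skew Hadamard matrix. Every skew Hadamard matrix can be normalized to this form. Thus no such realization exists for $n\equiv1\pmod4$. Its existence for all $n\equiv3\pmod4$ is equivalent to the skew Hadamard conjecture. ◊

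We can now answer the question of the introduction.

**Theorem 4.4.** *Fix $\alpha=\cos\theta\in(0,1)$ and $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\alpha$ and $\varepsilon$. Consider self-conjugate lists consisting of $\rho=\sqrt{1+(n-1)\alpha}$ and $n-1$ numbers of modulus $\sqrt{1-\alpha}$.*

1. *Such a list is the spectrum of a positive matrix in $\mathrm{DEM}^n_\alpha$ if $s_1\ge\varepsilon\sqrt n$ and $s_2-s_1^2/n\ge\varepsilon n$.*
2. *If $\theta<\pi/3$, or if the list is real, then $s_1\ge\varepsilon\sqrt n$ alone suffices.*
3. *If $\theta>\pi/3$, some such list has $s_1\ge\sqrt{\alpha n}$ and is not the spectrum of any nonnegative matrix.*

*Proof.* We have $\alpha n\le\rho^2\le n$. Divide the list by $\rho$, and apply Theorem 4.1 with $K=\sqrt{(1-\alpha)/\alpha}$, followed by Proposition 1.1. This proves the first assertion and the real case of the second.

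Write the other eigenvalues as $\sqrt{1-\alpha}\exp(i\varphi_j)$, and let $\langle\cdot\rangle$ denote the mean over $j$. Then
$$\frac1n\Big(s_2-\frac{s_1^2}n\Big)=2\alpha-1+(1-\alpha)\big(2\langle\cos^2\varphi\rangle-\langle\cos\varphi\rangle^2\big)+O(n^{-1/2}). \tag{4.2}$$
The term multiplied by $1-\alpha$ is nonnegative. So for $\alpha>1/2$, the first assertion applies with $\min(\varepsilon,\alpha-\frac12)$ in place of $\varepsilon$.

For $\alpha<1/2$, take all $\varphi_j=\pm\pi/2$, except for one $\varphi_j=0$ when $n$ is even. Then $s_1\ge\rho$, while (4.2) is negative for large $n$. This violates (1.1). ∎

**Example 4.5.** Fix $\alpha\in(0,1)$ and $\varphi\in[0,\pi/2]$. For odd $n$, take $\rho$ together with $(n-1)/2$ pairs $\sqrt{1-\alpha}\exp(\pm i\varphi)$. The right side of (4.2) tends to $\alpha-(1-\alpha)\sin^2\varphi$. Hence, for large odd $n$, a positive doubly equiangular matrix with this spectrum exists if $\sin^2\varphi<\alpha/(1-\alpha)$. If $\sin^2\varphi>\alpha/(1-\alpha)$, then for large odd $n$ no nonnegative matrix has this spectrum. ◊

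## 5. Conclusion

For bounded spectra and bounded entry distributions, the first two moments are the only asymptotic link between the eigenvalues of a real normal matrix and the distribution of its rescaled entries. As a result, when the non-Perron eigenvalues are $O(n^{-1/2})$ and $n$ is large, the inequalities (1.1) decide normal doubly stochastic realizability up to arbitrarily small fixed margins. The proof gives no useful bound on $n_0$. It also leaves the boundary cases open, and by Example 4.3 these include the skew Hadamard conjecture.
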